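\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Arg}{Arg}

\title{On the Density of States of the $\alpha$-ensembles at all scales,\\ and the Poisson threshold in the Gaussian case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the Gaussian, Laguerre and Jacobi $\alpha$-ensembles we prove a local law and a quantitative central limit theorem for test functions of bounded variation, with constants independent of the size $N$, of the parameters and of the scale. For the Gaussian ensemble, with $\alpha=\alpha_N$ any sequence bounded away from zero, we go down to single eigenvalues: near the classical location of the $j$-th largest eigenvalue, $1\le j\le N/2$, the unfolded spectrum is asymptotically Poisson if and only if $\alpha j^2/N^3\to0$. In the same setting we determine exactly which intervals have asymptotically Gaussian eigenvalue counts, and we show that the largest eigenvalue passes from Gumbel to Gaussian fluctuations at $\alpha\asymp N^3$. As an application we obtain a local law for the periodic Toda chain at every temperature.
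\end{abstract}

\section{Introduction}

We study the $N\times N$ tridiagonal matrices of Table~\ref{tab}, which are the $\alpha$-ensembles of Mazzuca \cite{M}. The variables whose laws are listed there are independent, and the parameters may take any values for which these laws are defined. The law $\mathrm{Gamma}(\alpha)$ has density $x^{\alpha-1}e^{-x}/\Gamma(\alpha)$.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|}
\hline
Gaussian & $T_N=H_N$, with diagonal $a_1,\dots,a_N$ and off-diagonal $b_1,\dots,b_{N-1}>0$,\\
& $a_n\sim \mathrm N(0,1)$, \quad $b_n^2\sim\mathrm{Gamma}(\alpha)$\\ \hline
Laguerre & $T_N=DD^{\intercal}$, \quad $D_{n,n}^2\sim\mathrm{Gamma}(\alpha/\gamma)$, \quad $D_{n+1,n}^2\sim\mathrm{Gamma}(\alpha)$\\ \hline
Jacobi & $T_N=DD^{\intercal}$, \quad $D_{n,n}^2=p_n(1-q_{n-1})$, \quad $D_{n+1,n}^2=q_n(1-p_n)$, \quad $q_0=0$,\\
& $p_n\sim\mathrm{Beta}(\alpha+a+1,\alpha+b+1)$, \quad $q_n\sim\mathrm{Beta}(\alpha,\alpha+a+b+2)$\\ \hline
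\end{tabular}
\caption{The three ensembles. The matrix $D$ is lower bidiagonal with nonnegative entries.}
\label{tab}
\end{table}

Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $T_N$, and let $\cN(I)$ be the number of them in $I$. The \emph{mean density of states} $\nu$ is the weak limit of $N^{-1}\E\sum_i\delta_{\lambda_i}$ at fixed parameters, and $\langle\nu,f\rangle=\int f\,d\nu$. We write $\|f\|$ for the total variation of $f:\R\to\R$, and $d_W$ for the Wasserstein distance of order one.

The main theorem of \cite{M} concerns fixed parameters and the global scale. It computes $\nu$, shows that the empirical measure converges to $\nu$ almost surely, and gives a central limit theorem for polynomials. Our first result lets both the parameters and the test function depend on $N$ in an arbitrary way.

\begin{theorem}\label{thm:1}
There are absolute constants $C,c>0$ with the following property. Take any of the three ensembles, with any parameters. For every $f$ of bounded variation the limit $\sigma(f)^2=\lim_n n^{-1}\Var\Tr f(T_n)$ exists. Let $\|f\|\le1$ and $N\ge1$, and put
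\[
Z_N=\Tr f(T_N)-N\langle\nu,f\rangle,\qquad S=\sigma(f)\sqrt N .
\]
Then:
\begin{enumerate}
\item[(i)] $|\E Z_N|\le1$ and $\big|\sqrt{\Var Z_N}-S\big|\le2$;
\item[(ii)] $\PP(|Z_N|\ge r)\le C\exp\big(-cr^2/(S^2+r)\big)$ for all $r>0$;
\item[(iii)] $d_W\big(Z_N/S,\mathrm N(0,1)\big)\le C/\sqrt S$ if $S\ge1$.
\end{enumerate}
Moreover $\sigma(I):=\sigma(\mathbf 1_I)$ satisfies $\sigma(I)^2\le C\nu(I)$ for every interval $I$.
\end{theorem}

In particular $\cN(I)/(N\nu(I))\to1$ in probability as soon as $N\nu(I)\to\infty$, and $\cN(I)$ is asymptotically Gaussian as soon as its variance diverges.

The next two theorems concern the Gaussian ensemble only. In that case $\nu$ has the even, positive density
\begin{equation}\label{eq:nu}
\nu(x)=\partial_\alpha\rho(x),\qquad
\rho(x)=\Gamma(\alpha)\,\frac{e^{-x^2/2}}{\sqrt{2\pi}}\,\Big|\int_0^\infty t^{\alpha-1}e^{-t^2/2+ixt}\,dt\Big|^{-2}.
\end{equation}
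We set
\[
U(x)=N\nu\big((x,\infty)\big),\qquad Q(x)=\nu\big((|x|,\infty)\big),\qquad v(x)=\frac{Q(x)}{1+\alpha Q(x)^3},\qquad v(\pm\infty)=0 .
\]

\begin{theorem}\label{thm:2}
Fix $\alpha_0>0$ and consider the Gaussian ensemble with $\alpha\ge\alpha_0$.
\begin{enumerate}
\item[(i)] Let $\alpha$ and $j\in[1,N/2]$ depend on $N$. The condition
\begin{equation}\label{eq:thr}
\alpha j^2/N^3\longrightarrow0
\end{equation}
is necessary and sufficient for the following: for every $K>0$, the total variation distance between the restrictions to $[j-K,j+K]$ of $\sum_i\delta_{U(\lambda_i)}$ and of a unit rate Poisson process on $(0,\infty)$ tends to zero.
\item[(ii)] For all $I=(x,y)$ with $-\infty\le x<y\le\infty$, up to constants depending only on $\alpha_0$,
\begin{equation}\label{eq:var}
\sigma(I)^2\asymp\min\{\nu(I),\,v(x)+v(y)\}.
\end{equation}
Furthermore $\sigma(I)^2/\nu(I)\to1$ as $\alpha\,\nu(I)\to0$.
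\item[(iii)] Let $\alpha$ and $I=(x,y)$ depend on $N$. If $N\min\{\nu(I),v(x)+v(y)\}\to\infty$, then
\[
\frac{\cN(I)-N\nu(I)}{\sigma(I)\sqrt N}\xrightarrow{d}\mathrm N(0,1).
\]
Otherwise no affine normalization of $\cN(I)$ converges to $\mathrm N(0,1)$.
\end{enumerate}
\end{theorem}

Thus the Poisson regime ends at $\alpha\asymp N$ in the bulk and at $\alpha\asymp N^3$ at the edge. The fluctuations of the extreme eigenvalues for large $\alpha$ were raised as a question in \cite[Section~3.1]{M}. For the Gaussian ensemble the answer is as follows; the smallest eigenvalue has the law of $-\lambda_{\max}$.

\begin{theorem}\label{thm:3}
Let $\lambda_{\max}$ be the largest eigenvalue of $H_N$, with $\alpha=\alpha_N\ge\alpha_0>0$.
\begin{enumerate}
\item[(i)] If $\alpha/N^3\to0$ and $U(x_N)=1$, then $\PP\big(\sqrt{x_N^2-4\alpha}\,(\lambda_{\max}-x_N)\le y\big)\to\exp(-e^{-y})$.
\item[(ii)] If $\sqrt{\alpha/N^3}\to\theta\in(0,\infty)$, then $\sqrt N(\lambda_{\max}-2\sqrt\alpha)$ converges in law to
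\[
\max\Big\{-\theta\int_0^1\varphi'^2\,dt-2\sqrt2\int_0^1\varphi\varphi'W\,dt\ :\ \varphi\in H^1_0(0,1),\ \|\varphi\|_2=1\Big\},
\]
where $W$ is a Brownian motion. This is the top Dirichlet eigenvalue of $\theta\partial_t^2+\sqrt2\,W'$.
\item[(iii)] If $\alpha/N^3\to\infty$, then $\sqrt{N}\,\big(\lambda_{\max}-2\sqrt\alpha\cos\frac{\pi}{N+1}\big)\xrightarrow{d}\mathrm N(0,3)$.
\end{enumerate}
\end{theorem}

Formula \eqref{eq:nu} was found by Spohn \cite{S1}, and the central limit theorem in \cite{M} rests on \cite{NT}. Later work extended the theory to general potentials. Large deviation principles are proved in \cite{GM,GGKL}, and a central limit theorem for polynomials, with a Berry--Esseen type bound, in \cite{MM}. Gaussian limits for space-dependent spectral statistics of the Toda lattice are obtained in \cite{AN}. All these papers keep $\alpha$ fixed. At fixed disorder, Poisson statistics are classical for the Anderson model \cite{Mi}, and a mesoscopic central limit theorem is proved in \cite{Gr}. Poisson statistics for $\beta$-ensembles at high temperature are proved in \cite{BP,NT}.

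For large $\alpha$, the matrix $H_N/\sqrt\alpha$ is the free Jacobi matrix plus a disorder of size $\alpha^{-1/2}$. For diagonal disorder, the critical sizes $N^{-1/2}$ in the bulk and $N^{-3/2}$ at the edge are studied in \cite{KVV} and \cite{H}. Theorem~\ref{thm:3}(ii) is the analogue of the limit in \cite{H}, and we prove (ii) and (iii) by the variational method of \cite{RRV}. The closest antecedent of Theorem~\ref{thm:2}(i) is the work of Dumaz and Labb\'e \cite{DL1,DL2}. They obtain the corresponding phase diagram for the continuum operator with white noise potential, using diffusions and a Minami estimate.

Our proof of Theorem~\ref{thm:2} takes a different route. We start from an exact joint density of the eigenvalues, a product of Bessel functions of the kind that appears in Spohn's treatment of the Toda lattice in scattering coordinates \cite{S2}. In this density the repulsion exerted by an eigenvalue is proportional to the conditional mean of its spectral weight. A Weyl disc estimate bounds these weights by the spectral measure of the semi-infinite matrix, whose mean is known. It follows that, under \eqref{eq:thr}, the eigenvalues in a window are almost independent given those outside. Theorem~\ref{thm:1} is softer and uses only interlacing and independence; combining interlacing with bounded differences is a standard device, see \cite{GL}.

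Finally, Section~\ref{sec:toda} transfers the local law to the periodic Toda chain, without the low temperature assumption made in \cite{M}.

\section{Preliminary results}

We collect here the facts used in the proofs. Let $H_\infty$ be the semi-infinite Gaussian matrix, which is almost surely essentially self-adjoint, and let $\mu$ be its spectral measure at $e_1$.

\begin{theorem}\label{thm:known}
Let $\alpha>0$ and let $\rho$ be as in \eqref{eq:nu}.
\begin{enumerate}
\item[(a)] (cf. \cite[Theorem 1]{DS}) The measure $\alpha\,\E\mu$ has density $\rho$.
\item[(b)] (cf. \cite[Theorem 1.1]{M}) The measure $\nu$ has density $\partial_\alpha\rho$.
\item[(c)] (cf. \cite[(5) and Section 2]{DM}) The function $\log\rho(x)+x^2/2-2\int\log|x-z|\,\rho(z)\,dz$ is constant.
\end{enumerate}
\end{theorem}

Let $\psi_1,\dots,\psi_N$ be real orthonormal eigenvectors of a Jacobi matrix, and let $w_i=\psi_i(1)^2$.

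\begin{lemma}[cf. {\cite[Section 2]{DE}}]\label{lem:DE}
The map $(a,b)\mapsto(\lambda,w)$ is a bijection from $\R^N\times(0,\infty)^{N-1}$ onto $\{\lambda_1>\dots>\lambda_N,\ w_i>0,\ \sum w_i=1\}$. Under it, for a constant $c_N$,
\[
\prod_{n=1}^N da_n\prod_{n=1}^{N-1}\frac{db_n}{b_n}=c_N\prod_{i=1}^Nd\lambda_i\ \frac{dw_1\cdots dw_{N-1}}{w_1\cdots w_N}.
\]
\end{lemma}

We use the inequalities of Efron--Stein, McDiarmid and Bernstein \cite{BLM}. We also use the following bound \cite[Chapter 3]{CGS}: if the $Y_i$ are independent and centered and $V=\sum\Var Y_i$, then
\begin{equation}\label{eq:BE}
d_W\Big(\sum Y_i,\ \mathrm N(0,V)\Big)\le \frac CV\sum\E|Y_i|^3 .
\end{equation}

The last fact describes the functions \eqref{eq:nu} on the scale of the mean spacing. It is proved in Appendix~\ref{app}. Here and below, limits may be taken along any sequence with $N\to\infty$.

\begin{lemma}\label{lem:shape}
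Let $\alpha\ge\alpha_0$ and $1\le j\le N/2$ satisfy \eqref{eq:thr}, and suppose that $1/j\to B\in[0,1]$. Define $x\ge0$ by $U(x)=j$, and put $\delta=1/(N\nu(x))$. Then:
\begin{enumerate}
\item[(a)] $N\delta\,\nu(x+\delta y)\to e^{-By}$ and $\rho(x+\delta y)/\rho(x)\to e^{-By}$, locally uniformly in $y$;
\item[(b)] $\delta\to0$ and $\displaystyle\int\frac{\delta^2\rho(z)\,dz}{\delta^2+(z-x)^2}\to0$;
\item[(c)] if $B>0$, then $\delta\sqrt{x^2-4\alpha}\to B$.
\end{enumerate}
\end{lemma}

\section{Proof of the main results}

\subsection{Estimates for the three ensembles}

Fix $f$ with $\|f\|\le1$. Each ensemble is built from i.i.d.\ pairs, namely $(a_n,b_n)$, $(D_{n,n},D_{n+1,n})$ or $(p_n,q_n)$. Let $T_{(m,n]}$ be the copy of $T_{n-m}$ built from the pairs with index in $(m,n]$, and let $X_{(m,n]}=\Tr f(T_{(m,n]})$.

The matrices $T_{(l,n]}$ and $T_{(l,m]}\oplus T_{(m,n]}$ agree outside the row and column of index $m+1$. By Cauchy interlacing, their numbers of eigenvalues in any open or closed half-line differ by at most one. Up to a constant, $f$ is a signed mixture of indicators of half-lines with total mass at most one. Hence
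\begin{equation}\label{eq:add}
\big|X_{(l,n]}-X_{(l,m]}-X_{(m,n]}\big|\le1 .
\end{equation}
With $m_n=\E X_{(0,n]}$ this gives $|m_{kn}-km_n|\le k$, and so $|m_n/n-m_k/k|\le1/n+1/k$. Applied to half-lines, this shows that the mean distribution functions converge uniformly, necessarily to that of $\nu$. Therefore $m_k/k\to\langle\nu,f\rangle$ for our $f$, and
\begin{equation}\label{eq:mean}
|\E Z_n|\le1 .
\end{equation}
The variables $Z_{(m,n]}=X_{(m,n]}-(n-m)\langle\nu,f\rangle$ also satisfy \eqref{eq:add}, and $|Z_1|\le1$.

Now split $(0,N]$ into $k$ consecutive blocks. Let $Y_1,\dots,Y_k$ be the corresponding values of $Z$, which are independent, and let $\Delta=Z_N-\sum Y_i$. Applying \eqref{eq:add} at both ends of block $i$, we see that $\Delta$ is within $2$ of a variable that does not depend on that block. The Efron--Stein and McDiarmid inequalities give
\begin{equation}\label{eq:rem}
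\Var\Delta\le4k,\qquad \PP(|\Delta-\E\Delta|\ge r)\le2e^{-r^2/(8k)} .
\end{equation}
Put $d_n=\sqrt{\Var Z_n}$. Equal blocks give $|d_{kn}-\sqrt k\,d_n|\le2\sqrt k$, hence $|d_n/\sqrt n-d_k/\sqrt k|\le2/\sqrt n+2/\sqrt k$. So $\sigma=\sigma(f)$ exists, and
\begin{equation}\label{eq:sd}
|d_n-\sigma\sqrt n|\le2,\qquad \sigma\le d_1+2\le3 .
\end{equation}
The next lemma adapts the classical arguments of Ottaviani and Hoffmann-J{\o}rgensen.

\begin{lemma}\label{lem:tail}
Let $A\ge1$ and suppose that $\E|Z_l|\le A$ for all $l\le n$. Then $\PP(|Z_n|>12Ai)\le3^{-i}$ for all integers $i\ge0$, and $\sigma\sqrt n\le CA$.
\end{lemma}

\begin{proof}
Let $Z^*=\max_{l\le n}|Z_l|$. Condition on $l$ being the first index with $|Z_l|>9A$. With probability at least $3/4$ we have $|Z_{(l,n]}|\le4A$, and then $|Z_n|>4A$. Since $\PP(|Z_n|>4A)\le1/4$, we get $\PP(Z^*>9A)\le1/3$.

Next let $r\ge0$ and let $l$ be the first index with $|Z_l|>r$, so that $|Z_l|\le r+2$. If $Z^*>r+12A$, then $|Z_{(l,l']}|>9A$ for some $l'\le n$. By independence, $\PP(Z^*>r+12A)\le\PP(Z^*>r)/3$. Iteration gives the tail bound. It implies $d_n\le CA$, and \eqref{eq:sd} gives the last claim.
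\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
Part (i) is \eqref{eq:mean} and \eqref{eq:sd}. These also show that Lemma~\ref{lem:tail} always applies with $A=\sigma\sqrt n+3$. For $1\le k\le N$ we may choose $k$ blocks of length at most $2N/k$. Then every $Y_i$ has exponential tails on the scale $C(1+S/\sqrt k)$.

For (ii) take $k=\max\{1,\lceil S^2/9\rceil\}\le N$, so that this scale is bounded. Bernstein's inequality and \eqref{eq:rem} give
\[
\PP(|Z_N-\E Z_N|\ge r)\le4\exp\big(-cr^2/(k+r)\big).
\]
Together with \eqref{eq:mean} this proves (ii) for $r\ge2$. For $r<2$ it suffices to enlarge $C$.

For (iii) we may assume that $S$ is large, by (i). Take $k=\lceil S/3\rceil\le N$ and $Y=\sum(Y_i-\E Y_i)$. By \eqref{eq:mean}--\eqref{eq:sd}, both $\|Z_N-Y\|_{L^2}$ and $|\sqrt{\Var Y}-S|$ are at most $C\sqrt S$. Also $\E|Y_i-\E Y_i|^3\le CS^{3/2}$, so the right side of \eqref{eq:BE} is at most $C\sqrt S$. Hence $d_W(Z_N,\mathrm N(0,S^2))\le C\sqrt S$.

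Finally let $f=\mathbf 1_I/2$. Since $f\ge0$, \eqref{eq:mean} gives $\E|Z_l|\le1+l\nu(I)$. Lemma~\ref{lem:tail} gives $\sigma\sqrt n\le C$ for every $n\le1/\nu(I)$, hence $\sigma(I)^2\le C\nu(I)$.
\end{proof}

\subsection{The joint law of the eigenvalues}

From now on we consider the Gaussian ensemble. We view $H_N$ as the top corner of $H_\infty$, and we let $b_0$ be a further independent copy of $b_1$. With $P(z)=\det(z-H_N)$, Cramer's rule gives
\begin{equation}\label{eq:G}
G(z):=\sum_i\frac{\psi_i(1)\psi_i(N)}{z-\lambda_i}=\frac{b_1\cdots b_{N-1}}{P(z)} .
\end{equation}
Define
\[
\kappa(s)=\int_0^\infty e^{-u-e^{-2s}/u}\,\frac{du}u=\int_\R e^{-2e^{-s}\cosh y}\,dy=2K_0(2e^{-s}),\qquad g=\frac{\kappa'}{\kappa}.
\]
Then $g$ is the mean of $2e^{-s}\cosh y$ under the normalized second integrand, and $g'+g$ is its variance. That integrand is log-concave in $(s,y)$, so $\kappa$ is log-concave by Pr\'ekopa's theorem. Using also $K_0(z)\sim-\log z$ as $z\to0$, we have
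\begin{equation}\label{eq:g}
g>0,\qquad -g\le g'\le0,\qquad \kappa(s)\sim2s\quad\text{as }s\to+\infty .
\end{equation}

\begin{lemma}[compare \cite{S2}]\label{lem:joint}
Let $t=b_0b_1\cdots b_N$ and $s_i=\log(|P'(\lambda_i)|/t)$. The joint density of $t$ and the randomly ordered eigenvalues is proportional to
\begin{equation}\label{eq:joint}
t^{2\alpha-1}\prod_{i=1}^Ne^{-\lambda_i^2/2}\,\kappa(s_i).
\end{equation}
Moreover $g(s_i)=2\,\E\big[b_0^2\,\psi_i(1)^2\mid\lambda,t\big]$.
\end{lemma}

\begin{proof}
The law of $(a_1,\dots,a_N,b_0,\dots,b_N)$ is proportional to
\[
t^{2\alpha}\,e^{-\frac12\Tr H_N^2-b_0^2-b_N^2}\prod_{n=1}^Nda_n\prod_{n=0}^N\frac{db_n}{b_n}.
\]
Put $u_i=b_0^2w_i$. By Lemma~\ref{lem:DE}, the product of the differentials is a constant multiple of $\frac{dt}t\prod_i d\lambda_i\frac{du_i}{u_i}$. The residues of \eqref{eq:G} give $b_N^2\psi_i(N)^2=e^{-2s_i}/u_i$. Thus
\[
b_0^2+b_N^2=\sum_i\big(u_i+e^{-2s_i}/u_i\big),
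\]
and integrating out the $u_i$ gives \eqref{eq:joint}. Given $(\lambda,t)$, we have $u_i=e^{-s_i+y}$, where $y$ has an even density proportional to $\exp(-2e^{-s_i}\cosh y)$. This gives the last claim.
\end{proof}

The next estimate is deterministic. It is a quantitative form of the shrinking of the Weyl discs.

\begin{lemma}\label{lem:weyl}
Let $\eta=\im z>0$ and suppose that $\sum_i\eta^2/|\lambda_i-z|^2\ge2$. Then
\[
\sum_i\frac{\psi_i(1)^2}{|\lambda_i-z|^2}\le\frac43\int\frac{d\mu(\lambda)}{|\lambda-z|^2}.
\]
\end{lemma}

\begin{proof}
Let $\xi=(H_N-z)^{-1}e_1$ and $\xi'=(H_N-z)^{-1}e_N$. The left side is $\|\xi\|_2^2$. The integral is the squared norm of $(H_\infty-z)^{-1}e_1$, and the first $N$ coordinates of this vector have the form $\xi-\zeta\xi'$ with $\zeta\in\mathbb C$. By \eqref{eq:G}, $|\langle\xi,\xi'\rangle|=|\im G(z)|/\eta$, while
\[
\|\xi\|_2\|\xi'\|_2\ge|G'(z)|=|G(z)|\,\Big|\frac{P'(z)}{P(z)}\Big|\ge|G(z)|\sum_i\frac{\eta}{|\lambda_i-z|^2}\ge\frac{2|G(z)|}{\eta}.
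\]
So $|\langle\xi,\xi'\rangle|\le\frac12\|\xi\|_2\|\xi'\|_2$, and $\|\xi-\zeta\xi'\|_2^2\ge\frac34\|\xi\|_2^2$ for every $\zeta$.
\end{proof}

\subsection{The eigenvalues in a window}

In this subsection we keep the hypotheses and notation of Lemma~\ref{lem:shape}. Put $y_i=(\lambda_i-x)/\delta$, let $n(J)$ be the number of $y_i$ in $J$, and let $|J|_B=\int_Je^{-By}dy$. By Theorem~\ref{thm:1} and Lemma~\ref{lem:shape}(a), every bounded interval $J$ satisfies
\begin{equation}\label{eq:loc}
\limsup_N\ \E\big(n(J)-|J|_B\big)^2\le C(1+|J|_B).
\end{equation}

Deleting every $(N+1)$-th row and column of $H_{k(N+1)}$ leaves $k$ copies of $H_N$, and it does not increase the number of eigenvalues above a point $z$. Letting $k\to\infty$ gives $\E\,\cN((z,\infty))\le(N+1)\nu((z,\infty))$. If $B>0$, then $j\to1/B$, and Lemma~\ref{lem:shape}(a) yields
\begin{equation}\label{eq:top}
U(x+\delta y)\to e^{-By}/B,\qquad \limsup_N\ \E\,n\big((y,\infty)\big)\le e^{-By}/B .
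\end{equation}

For $R\ge1$, let $\cG$ be the $\sigma$-field generated by $t$ and by the points $y_k$ outside $[-R,R]$. The number $m=n([-R,R])$ is $\cG$-measurable.

\begin{proposition}\label{prop}
There is a $\cG$-measurable function $\Lambda\ge0$ on $[-R,R]$, with integral $m$, such that the following two quantities tend to zero in probability as $N\to\infty$ and then $R\to\infty$:
\begin{enumerate}
\item[(a)] the total variation distance between the conditional law, given $\cG$, of the points in $[-R,R]$ and the law of $m$ independent points with density $\Lambda/m$;
\item[(b)] $\sup_{|y|\le R}|\Lambda(y)e^{By}-1|$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: the interaction is weak.} We claim that
\begin{equation}\label{eq:weak}
\sum_i\frac{g(s_i)}{1+y_i^2}\to0\quad\text{in probability.}
\end{equation}
Fix $L\ge1$. On the event $F=\{n([-L,L])\ge4\}$, which depends only on the eigenvalues, Lemma~\ref{lem:weyl} applies with $z=x+iL\delta$. Since $b_0$ is independent of $H_\infty$ and $\E b_0^2=\alpha$, Lemma~\ref{lem:joint} and Theorem~\ref{thm:known}(a) give
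\[
\E\Big[\mathbf 1_F\sum_i\frac{g(s_i)}{L^2+y_i^2}\Big]=2\alpha\,\E\Big[\mathbf 1_F\sum_i\frac{\psi_i(1)^2}{L^2+y_i^2}\Big]\le\frac83\int\frac{\delta^2\rho(\lambda)\,d\lambda}{L^2\delta^2+(\lambda-x)^2}.
\]
The right side tends to zero by Lemma~\ref{lem:shape}(b). By \eqref{eq:loc}, $\liminf_N\PP(F)\to1$ as $L\to\infty$, which proves \eqref{eq:weak}. Since $g$ is positive and nonincreasing, we also get
\begin{equation}\label{eq:big}
\min_{|y_i|\le L}s_i\to+\infty\quad\text{in probability, for every }L .
\end{equation}

Now fix $R$; by \eqref{eq:loc}, $m$ is tight. Replace the points in $[-R,R]$ by arbitrary positions $z=(z_1,\dots,z_m)\in[-R,R]^m$, and write $s_i(z)$ for the resulting values of $s_i$. By \eqref{eq:joint}, the conditional density given $\cG$ is proportional to
\begin{equation}\label{eq:cond}
\prod_{i\le m}e^{-(x+\delta z_i)^2/2}\ \prod_{i\le m}\kappa(s_i(z))\prod_{|y_k|>R}\kappa(s_k(z)).
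\end{equation}
For $\eps\in(0,1)$, let $\mathcal S_\eps$ be the set of $z$ whose coordinates are at distance at least $\eps$ from each other and from $\pm R$.

\smallskip
\emph{Step 2: the outer factors.} For $|y_k|>R$ put $s_k^0=s_k(0,\dots,0)$ and $g_k=g(s_k^0)$. These are $\cG$-measurable, and
\[
s_k(z)=s_k^0+h_k,\qquad h_k=\sum_{i\le m}\log(1-z_i/y_k)\le m\log2 .
\]
Evaluating this at the actual configuration and using \eqref{eq:g}, we find $g_k\le2^mg(s_k)$. So $\sum_kg_k/y_k^2\to0$ in probability, by \eqref{eq:weak}. By concavity, for every $z$,
\[
\log\kappa(s_k(z))-\log\kappa(s_k^0)\le g_kh_k\le-\frac{g_k}{y_k}\sum_{i\le m}z_i .
\]
On $\mathcal S_\eps$ we have $|h_k|\le C'/|y_k|$ and $|h_k+\sum_iz_i/y_k|\le C'/y_k^2$, where $C'$ depends only on $m,R,\eps$. By \eqref{eq:g}, the loss in the first inequality is at most $g_kh_k^2e^{|h_k|}$. Hence on $\mathcal S_\eps$ the total loss in the two inequalities, summed over $k$, is at most $C''(m,R,\eps)\sum_kg_k/y_k^2$. This tends to zero in probability.

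\smallskip
\emph{Step 3: the inner factors.} Fix $L\ge4R$, let $M=n([-L,L])$, which is tight, and put
\[
\Psi(y)=(N-1)\log\delta-\log t+\sum_{|y_k|>L}\log|y-y_k| .
\]
This function is $\cG$-measurable and concave on $[-L,L]$. If $|y_i|\le L$, then $\Psi(y_i)\ge s_i-M\log(2L)$. So $\min_{|y_i|\le L}\Psi(y_i)\to+\infty$ in probability, by \eqref{eq:big}.

Let $F_L$ be the event that there is a point in $[-L,-L/2]$, and in addition either a point in $[L/2,L]$ or no point in $(L,\infty)$. By \eqref{eq:loc}, and by \eqref{eq:top} when $B>0$, we have $\liminf_N\PP(F_L)\to1$ as $L\to\infty$. On $F_L$,
\[
\min_{|y|\le L/2}\Psi(y)\ge\min_{|y_i|\le L}\Psi(y_i).
\]
In the first alternative this follows from concavity. In the second it holds because $\Psi$ is nondecreasing on $[-L,L]$.

A positive concave function on $[-L/2,L/2]$ satisfies $|\Psi(y)/\Psi(0)-1|\le2R/L$ for $|y|\le R$. Moreover $s_i(z)-\Psi(z_i)$ is at most $M\log(2L)$ for all $z$, and at least $M\log\eps$ on $\mathcal S_\eps$. Since $\kappa$ is increasing and $\kappa(s)\sim2s$, on $F_L$ we obtain
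\[
\frac{\kappa(s_i(z))}{2\Psi(0)}\le1+\frac{2R}L+o(1)\ \text{ for all }z,\qquad
\frac{\kappa(s_i(z))}{2\Psi(0)}\ge1-\frac{2R}L-o(1)\ \text{ on }\mathcal S_\eps .
\]
Here $o(1)$ tends to zero in probability, uniformly in $z$ and $i\le m$.

Put $B_N=\delta x+\sum_{|y_k|>R}g_k/y_k$. We insert Steps 2 and 3 into \eqref{eq:cond}, use $\delta\to0$ and the tightness of $m$, and let $L\to\infty$ after $N\to\infty$. It follows that for each $\eps$, with probability tending to one, the conditional density is proportional to
\begin{equation}\label{eq:fact}
\Theta(z)\,e^{-B_N\sum_iz_i},\qquad\text{where }\ 0\le\Theta\le1+\eps,\ \text{ and }\ \Theta\ge1-\eps\text{ on }\mathcal S_\eps .
\end{equation}

\emph{Step 4: the slope.} Define $\Lambda(y)=me^{-B_Ny}/\int_{-R}^Re^{-B_Nu}du$, and let
\[
J_1=[-R,-3R/4],\qquad J_2=[-R/2,-R/4],\qquad\text{so that }|J_1|_B,\,|J_2|_B\ge R/4 .
\]
If $z$ has a coordinate in $J_2$, then $|\sum z_i|\le(m-\frac12)R$. For given $m\ge1$ and small $\eps$, both sets $\mathcal S_\eps\cap\{\pm\sum z_i\ge(m-\frac14)R\}$ have positive volume. So under \eqref{eq:fact} the conditional probability of a point in $J_2$ is at most $C(m,R)e^{-|B_N|R/4}$. On the other hand $\limsup_N\PP(n(J_2)=0)\le C/R$ by \eqref{eq:loc}. Therefore
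\[
\lim_{A\to\infty}\limsup_N\PP(|B_N|>A)\le C/R .
\]
When $m$ and $B_N$ are bounded, the law \eqref{eq:fact} tends in total variation to the product law as $\eps\to0$, uniformly. Hence the expectation of the distance in (a) has upper limit at most $C/R$. This proves (a).

Let $\Lambda(J)=\int_J\Lambda$ and $l\in\{1,2\}$. By \eqref{eq:loc}, by (a) and by Chebyshev's inequality for the binomial law, the bounds
\[
\big|n(J_l)-|J_l|_B\big|\le R^{1/4}|J_l|_B^{1/2},\qquad |n(J_l)-\Lambda(J_l)|\le R^{1/4}\Lambda(J_l)^{1/2}
\]
hold with probability tending to one in the iterated limit. They imply $|\Lambda(J_l)^{1/2}-|J_l|_B^{1/2}|\le R^{1/4}$, that is, $\Lambda(J_l)/|J_l|_B=1+O(R^{-1/4})$. So the affine function $\log\Lambda(y)+By$ is $O(R^{-1/4})$ at a point of $J_1$ and at a point of $J_2$. These points are at least $R/4$ apart, so the function is $O(R^{-1/4})$ on all of $[-R,R]$. This proves (b).
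\end{proof}

\subsection{Rigidity and the threshold}

The necessity of \eqref{eq:thr} comes from a Pr\"ufer phase computation.

\begin{lemma}\label{lem:rigid}
For all $\alpha>0$ and $x\in\R$ we have $\sigma((x,\infty))^2\le Cv(x)$.
\end{lemma}

\begin{proof}
First let $x=2\sqrt\alpha\cos\vartheta$ with $0<\vartheta<\pi$, and put $\eps=1/(\alpha\sin^2\vartheta)$. Let $P_n=\det(x-H_n)$, with $P_0=1$ and $P_{-1}=0$. Almost surely $P_n\ne0$ for all $n\ge0$. Put $\zeta_n=P_n-\sqrt\alpha\,e^{-i\vartheta}P_{n-1}$, so that
\begin{equation}\label{eq:im}
\im\zeta_n=\sqrt\alpha\,P_{n-1}\sin\vartheta,\qquad \im(e^{i\vartheta}\zeta_n)=P_n\sin\vartheta .
\end{equation}
The three-term recurrence becomes
\[
\zeta_{n+1}=\sqrt\alpha\,e^{i\vartheta}\zeta_n(1+r_n),\qquad r_n=-\frac{a_{n+1}P_n+(b_n^2-\alpha)P_{n-1}}{\sqrt\alpha\,e^{i\vartheta}\zeta_n}.
\]
The $r_n$ are martingale differences, and $\E|r_n|^2\le2\eps$ by \eqref{eq:im}.

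Let $\phi_0=0$ and $\phi_{n+1}=\phi_n+\vartheta+\Arg(1+r_n)$, so that $\phi_n$ is an argument of $\zeta_n$. By \eqref{eq:im}, $\zeta_{n+1}$ and $e^{i\vartheta}\zeta_n$ lie on the same side of the real axis. Hence $\lfloor\phi_{n+1}/\pi\rfloor=\lfloor(\phi_n+\vartheta)/\pi\rfloor$. This integer exceeds $\lfloor\phi_n/\pi\rfloor$ by one if $P_{n-1}P_n<0$, and equals it otherwise. By Sturm's theorem it is the number $\cN_n$ of eigenvalues of $H_n$ above $x$, so $|\cN_n-\phi_n/\pi|\le1$. Since $|\Arg(1+r)-\im r|\le C|r|^2$ for all $r\ne-1$, we get
\[
\E|\cN_n-n\vartheta/\pi|\le1+C\sqrt{n\eps}+Cn\eps\le C(1+n\eps).
\]
Letting $n\to\infty$ gives $|\nu((x,\infty))-\vartheta/\pi|\le C\eps$. Hence $\E|Z_n|\le C(1+n\eps)$ for $f=\mathbf 1_{(x,\infty)}$. If $\eps\le1$, Lemma~\ref{lem:tail} with $n=\lfloor1/\eps\rfloor$ gives $\sigma((x,\infty))^2\le C\eps$. If $\eps>1$, the same bound follows from \eqref{eq:sd}.

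Now let $x$ be arbitrary. The law of the spectrum is symmetric, so we may assume $x\ge0$. Write $Q=Q(x)$ and let $C_1$ be a large absolute constant. If $\alpha Q^3\le C_1$, the bound $\sigma((x,\infty))^2\le CQ$ of Theorem~\ref{thm:1} suffices. Otherwise take $\vartheta_1=\pi Q/2$, so that $\sin\vartheta_1\ge Q$. Then
\[
\nu\big((2\sqrt\alpha\cos\vartheta_1,\infty)\big)\le Q/2+C/(\alpha Q^2)<Q .
\]
So $x=2\sqrt\alpha\cos\vartheta$ with $\vartheta_1<\vartheta\le\pi/2$, and $\eps\le1/(\alpha Q^2)\le Cv(x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
Since $\sigma$ is a seminorm, Theorem~\ref{thm:1} and Lemma~\ref{lem:rigid} give the upper bound in \eqref{eq:var}.

\emph{Sufficiency in (i).} Passing to subsequences, we may assume that $1/j\to B$. Fix $L>0$ and let $R>L$. Consider $m$ independent points with density $\Lambda/m$, restricted to $[-L,L]$. By Le Cam's inequality they are within total variation $\Lambda([-L,L])^2/m$ of a Poisson process of intensity $\Lambda$. Two Poisson processes differ in total variation by at most the $L^1$ distance of their intensities. In the iterated limit, Proposition~\ref{prop}(b) gives $m\to\infty$. So Proposition~\ref{prop} and Lemma~\ref{lem:shape}(a) show that, on $[x-\delta L,x+\delta L]$, the spectrum is within total variation $o(1)$ of a Poisson process of intensity $N\nu$.

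The map $U$ sends $N\nu$ to Lebesgue measure. If $B=0$ and $L>K$, the image of the window eventually contains $[j-K,j+K]$. If $B>0$ and $L$ is large, it eventually contains $[U(x+\delta L),j+K]$. By \eqref{eq:top}, the probability that either process has a point in $(0,U(x+\delta L))$ has upper limit at most $2e^{-BL}/B$. We conclude by letting $L\to\infty$.

\emph{Necessity in (i).} Suppose that $\alpha j^2/N^3\ge c_0>0$ along a subsequence. Fix $K$ and let $I=U^{-1}((j,j+K))$. For large $N$, both endpoints of $I$ satisfy $NQ\ge j/2$, hence $Nv\le N/(\alpha Q^2)\le4/c_0$. By Theorem~\ref{thm:1}(i) and Lemma~\ref{lem:rigid}, $\limsup\Var\cN(I)$ is bounded independently of $K$. A Poisson limit would give $\liminf\Var\cN(I)\ge K$, which is impossible for large $K$.

\emph{Lower bound in \eqref{eq:var}.} The case $I=\R$ is trivial. Otherwise let $x$ now denote the endpoint of $I$ with the larger value of $v$; by symmetry we may assume $x\ge0$. Put $d=\min\{\nu(I),v(x)\}$. Suppose that $\sigma(I)^2/d\to0$ along some sequence of pairs $(\alpha,I)$. Choose $N$ along this sequence so that $Nd\to\infty$ and $N\sigma(I)^2\to0$. Then $j=NQ(x)\to\infty$ and
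\[
\alpha j^2/N^3=\alpha Q(x)^2/N\le1/(Nv(x))\to0 .
\]
So Proposition~\ref{prop} applies at $x$, with $B=0$. Since $N\nu(I)\to\infty$, for each $R$ the interval $I$ eventually contains one half of the window and is disjoint from the other half. Given $\cG$, the count $\cN(I)$ is thus close in total variation to a constant plus a binomial variable, with about $2R$ trials and success probability about $1/2$. Letting $R\to\infty$ gives $\sup_k\PP(\cN(I)=k)\to0$. But $\Var\cN(I)$ is bounded by Theorem~\ref{thm:1}(i), a contradiction.

\emph{Small intervals.} Suppose that $\alpha\nu(I)\to0$. Fix $K$ and take $N=\lceil K/\nu(I)\rceil$. Then $\alpha/N\to0$, so \eqref{eq:thr} holds for every choice of $j$. By (i) and symmetry, $\cN(I)$ converges to a Poisson variable of mean $K$. Its variance converges as well, by Theorem~\ref{thm:1}(ii). Theorem~\ref{thm:1}(i) then gives $\limsup|\sigma(I)/\sqrt{\nu(I)}-1|\le4/\sqrt K$, and $K$ is arbitrary.

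\emph{Part (iii).} The convergence follows from \eqref{eq:var} and Theorem~\ref{thm:1}(iii). If the condition fails, $\cN(I)$ has bounded variance along a subsequence. Being integer-valued, it then has an atom of mass bounded below, which rules out a Gaussian limit.
\end{proof}

\subsection{The largest eigenvalue}

\begin{proof}[Proof of Theorem \ref{thm:3}]
For (i), Theorem~\ref{thm:2}(i) with $j=1$ shows that $U(\lambda_{\max})$ converges to a standard exponential variable. Now apply \eqref{eq:top} and Lemma~\ref{lem:shape}(c) with $B=1$.

For (ii) and (iii), put $M=N+1$ and $\xi_n=a_n+b_{n-1}+b_n-2\sqrt\alpha$. For a unit vector $\psi\in\R^N$, extended by $\psi(0)=\psi(M)=0$,
\begin{equation}\label{eq:form}
\langle\psi,H_N\psi\rangle-2\sqrt\alpha=-\sum_{n=0}^Nb_n\big(\psi(n+1)-\psi(n)\big)^2+\sum_{n=1}^N\xi_n\psi(n)^2 .
\end{equation}
As $\alpha\to\infty$, the variable $b_n-\sqrt\alpha$ has mean $O(\alpha^{-1/2})$, variance tending to $1/4$, and bounded fourth moment. By the invariance principle, $W_N(t)=M^{-1/2}\sum_{1\le n\le Mt}\xi_n$ converges in law to $\sqrt2\,W$. Also $\eps_N=M^{-3/2}\max_{n\le N}|b_n-\sqrt\alpha|\to0$ in probability. By Skorokhod's theorem we may assume that $W_N\to\sqrt2\,W$ uniformly and $\eps_N\to0$, almost surely.

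Let $\varphi$ be the piecewise linear function with $\varphi(n/M)=\sqrt M\psi(n)$. It satisfies $\|\varphi\|_2^2=1-\|\varphi'\|_2^2/(6M^2)$. Maximizing over such functions, define
\[
\Phi_N(u)=\max_\varphi\big\{-u\|\varphi'\|_2^2+\mathcal W_N(\varphi)\big\},\qquad \mathcal W_N(\varphi)=-2\int_0^1\varphi\varphi'W_N\,dt .
\]
Let $\theta_N=\sqrt{\alpha/M^3}$. By \eqref{eq:form} and summation by parts, $\sqrt M(\lambda_{\max}-2\sqrt\alpha)$ lies between the two numbers $\Phi_N(u_N)$ with $u_N=\theta_N\pm\eps_N$. The minimum of $\|\varphi'\|_2^2$ is $E_N=2M^2(1-\cos\frac\pi M)\to\pi^2$, attained at the discrete sine. We have $|\mathcal W_N(\varphi)|\le2\|W_N\|_\infty\|\varphi'\|_2$, and $u_N$ is bounded away from zero. Comparison with the discrete sine therefore shows that maximizers satisfy
\[
\|\varphi'\|_2^2\le E_N+O(1/u_N).
\]

Suppose that $u_N\to\theta\in(0,\infty)$. Along subsequences the maximizers converge uniformly and weakly in $H^1_0$, to a limit of unit $L^2$ norm. The terms $\mathcal W_N$ then converge and the Dirichlet energy is lower semicontinuous. So $\limsup\Phi_N(u_N)$ is at most the maximum in (ii). Normalized interpolants of smooth test functions give the reverse inequality.

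Suppose that $u_N\to\infty$. Then $\|\varphi'\|_2^2\to\pi^2$, so up to sign the maximizers converge in $H^1_0$ to $\varphi_0=\sqrt2\sin\pi t$. The number $\Phi_N(u_N)+u_NE_N$ lies between the values of $\mathcal W_N$ at the discrete sine and at a maximizer. It therefore tends to $\sqrt2\int\varphi_0^2\,dW$, which is centered Gaussian with variance $2\int\varphi_0^4=3$. Since $\theta_NE_N=2\sqrt{\alpha M}(1-\cos\frac\pi M)$ and $\eps_NE_N\to0$, this proves (iii).
\end{proof}

\section{An application to the Toda chain}\label{sec:toda}

The periodic Toda chain with $N\ge3$ particles has momenta $p_n$ and stretches $r_n$, subject to $\sum p_n=\sum r_n=0$. On this subspace, its Gibbs measure at inverse temperature $\beta$ has density proportional to $\exp(-\beta\sum_n(p_n^2/2+e^{-r_n}))$. Its Lax matrix $\mathcal L$ is the periodic Jacobi matrix with diagonal entries $-p_n$ and off-diagonal entries $e^{-r_n/2}$.

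\begin{corollary}
Let $\beta>0$ and define $\alpha>0$ by $\Gamma'(\alpha)/\Gamma(\alpha)=\log\beta$. Let $\nu$ and $\sigma$ refer to the Gaussian ensemble with this parameter, and let $\cN_{\mathcal L}(I)$ be the number of eigenvalues of $\sqrt\beta\,\mathcal L$ in an interval $I$. Then, with absolute constants, for all $N\ge3$ and $u>0$,
\[
\PP\big(|\cN_{\mathcal L}(I)-N\nu(I)|\ge u\big)\le C\exp\Big(-\frac{cu^2}{N\sigma(I)^2+u}\Big).
\]
\end{corollary}

\begin{proof}
Consider the product measure under which $\sqrt\beta\,p_n\sim\mathrm N(0,1)$ and $\beta e^{-r_n}\sim\mathrm{Gamma}(\alpha)$. All $p_n$ and $r_n$ then have centered log-concave laws, and conditioning on $\sum p_n=\sum r_n=0$ gives the Gibbs measure.

A centered log-concave density with variance $s^2$ is at most $1/s$ everywhere and at least $1/(8s)$ at the origin \cite[Lemma 5.5]{LV}. Apply this to sums of $N-k$ and of $N$ variables, where $k\le\lceil N/2\rceil$. It follows that the Gibbs law of any $k$ pairs $(p_n,r_n)$ has density at most $64N/(N-k)\le192$ with respect to their product law.

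Cut $\sqrt\beta\,\mathcal L$ into two tridiagonal blocks of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. This affects two rows and columns, so it changes the count by at most $4$. Under the product law each block is a Gaussian $\alpha$-ensemble. Theorem~\ref{thm:1}(ii) and a union bound finish the proof.
\end{proof}

\appendix
\section{Local behaviour of the Gaussian density of states}\label{app}

We prove Lemma~\ref{lem:shape}, starting from an integral representation of Nicholson type. Write the squared modulus in \eqref{eq:nu} as a double integral in $(t,t')$. Change variables to $p=tt'$ and $u=t-t'$, so that $dt\,dt'=dp\,du/\sqrt{u^2+4p}$, and insert
\[
(u^2+4p)^{-1/2}=\int_0^\infty e^{-r(u^2+4p)/2}\frac{dr}{\sqrt{2\pi r}} .
\]
Integrating over $u$ and $p$, and then substituting $1+2r=e^\tau$, gives
\begin{equation}\label{eq:nich}
\frac1{\sqrt{2\pi}\,\rho(z)}=\int_0^\infty\frac{e^{z^2r/(2+2r)}\,dr}{(1+2r)^{\alpha}\sqrt{r(1+r)}}=\int_0^\infty\frac{e^{\phi}\,d\tau}{\sqrt{1-e^{-2\tau}}},
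\end{equation}
where
\[
\phi=\frac{z^2}2\,h-\alpha\tau,\qquad h=\tanh\frac\tau2 .
\]
The function $\phi$ is concave in $\tau$. The weight $(1-e^{-2\tau})^{-1/2}$ is decreasing and comparable to $1+\tau^{-1/2}$. Let $\PP_z$ be the law of $\tau$ proportional to the last integrand in \eqref{eq:nich}, and put $\ell(z)=\E_z\tau$. Differentiation gives
\begin{equation}\label{eq:der}
\nu=\rho\,\ell,\qquad (\log\rho)'=-z\,\E_zh,\qquad \ell'=z\Cov_z(\tau,h).
\end{equation}

We first prove (a), (c) and
\begin{equation}\label{eq:small}
\delta\rho(x)=\frac1{N\ell(x)}\to0 .
\end{equation}
Note that $\alpha/N^3\to0$, because $j\ge1$. Passing to subsequences, we may assume that $(x^2-4\alpha)/\alpha^{1/3}$ is either bounded above or tends to $+\infty$.

\medskip
\emph{Case 1: $x^2\le4\alpha+A\alpha^{1/3}$ for some $A\ge0$.} Constants may depend on $A$ and $\alpha_0$. Let $z^2\le4\alpha+(A+1)\alpha^{1/3}$, and put $d=(4\alpha-z^2)_+$ and $\omega^2=d+\alpha^{1/3}$. Then $c\le\omega^2\le C\alpha$. We have
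\[
-\phi=\tfrac12(4\alpha-z^2)h+\alpha(\tau-2h),\qquad h\asymp\min\{\tau,1\},\qquad \tau-2h\asymp\min\{\tau^3,\tau\}.
\]
Since $d\le4\alpha$, we have $\frac d2h+\frac\alpha2(\tau-2h)\ge\frac d8\tau$. Treating $\tau\le1$ and $\tau\ge1$ separately, we also have
\[
\tfrac\alpha2(\tau-2h)-\tfrac{A+1}2\alpha^{1/3}h\ge c\,\alpha^{1/3}\tau-C .
\]
With $s=\omega^2\tau$ it follows that $-C(s+s^3)\le\phi\le C-cs$. Inserting this in \eqref{eq:nich} and \eqref{eq:der} gives $\rho\asymp\omega$ and $\E_z\tau^2\asymp\omega^{-4}$, and
\begin{equation}\label{eq:case1}
\ell\asymp\omega^{-2},\qquad \nu\asymp\omega^{-1},\qquad |(\log\rho)'|+|(\log\nu)'|\le C\sqrt\alpha\,\omega^{-2}.
\end{equation}

Now let $\omega=\omega(x)$ and $r=c_1\omega^2/\sqrt\alpha$, with $c_1$ small. If $|z-x|\le r$, then $|z^2-x^2|\le\omega^2/2$. So \eqref{eq:case1} holds at $z$, and $\omega(z)\asymp\omega$. Integrating $\nu$ over $[x,x+r]$ gives
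\[
j/N\ge c\,\omega/\sqrt\alpha\ge c\,\alpha^{-1/3}.
\]
Hence $j\to\infty$, so $B=0$ and (c) is vacuous. Also $1/(N\ell(x))\asymp\omega^2/N\le C\alpha j^2/N^3\to0$, which is \eqref{eq:small}. Finally $\delta/r\asymp\sqrt\alpha/(N\omega)\le\alpha^{1/3}/N\to0$, while the logarithmic derivatives in \eqref{eq:case1} are $O(1/r)$. This proves (a).

\medskip
\emph{Case 2: $(x^2-4\alpha)/\alpha^{1/3}\to+\infty$.} Put $\chi(z)=\sqrt{z^2-4\alpha}$. The estimates below are uniform over $z>2\sqrt\alpha$ with $\chi(z)\ge\chi(x)/2$. Let $h_0=\chi/z$ and $\Omega=z^2h_0^3=\chi^3/z$. Since $z\le2\sqrt\alpha+\chi$, we have $\Omega\to\infty$. Moreover
\begin{equation}\label{eq:slope}
\frac{d\phi}{dh}=\frac{z^2}2\,\frac{h_0^2-h^2}{1-h^2},\qquad\text{so that}\qquad\Big|\frac{d\phi}{dh}\Big|\ge\frac{z^2h_0}2\,|h-h_0| .
\end{equation}
We claim that
\begin{equation}\label{eq:conc}
\E_z\tau^2\le C\ell^2,\qquad \E_z(h/h_0-1)^2\to0 .
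\end{equation}

Let $\tau_0$ be the maximizer of $\phi$, where $h=h_0$. Define $\tau_1>\tau_0$ by $\phi(\tau_1)=\phi(\tau_0)-1$. By the concavity of $\phi$ and the monotonicity of the weight, comparison with the mass of $[\tau_0,\tau_1]$ gives
\begin{equation}\label{eq:exp}
\PP_z\big(\tau>\tau_1+s(\tau_1-\tau_0)\big)\le e^{-s}\qquad(s\ge0).
\end{equation}
So $\E_z\tau^2\le C\tau_1^2$. For $\tau\le\tau'\le\tau_1$ we have $\phi(\tau)\le\phi(\tau')+1$, and the weight has comparable integrals over the two halves of $[0,\tau_1]$. So $\PP_z(\tau\ge\tau_1/2)\ge c$, and $\ell\ge c\tau_1$. This proves the first part of \eqref{eq:conc}.

By \eqref{eq:slope}, $h_1=\tanh(\tau_1/2)$ satisfies $h_1/h_0-1\le2\Omega^{-1/2}$. By \eqref{eq:exp} and the concavity of $\tanh$, we have $\PP_z(h>h_1+s(h_1-h_0))\le e^{-s}$. Thus $\E_z(h/h_0-1)_+^2\le C/\Omega$.

For the lower tail, fix $\eps\in(0,1/2)$. In the variable $h$ the weight is $dh/((1-h)\sqrt h)$. Its integral over $[0,(1-2\eps)h_0]$ is at most $2/\eps$ times its integral over $[(1-\eps)h_0,h_0]$. By \eqref{eq:slope}, the values of $\phi$ on the second interval exceed those on the first by at least $\eps^2\Omega/2$. Hence
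\[
\PP_z\big(h<(1-2\eps)h_0\big)\le(2/\eps)\,e^{-\eps^2\Omega/2}\to0,
\]
which completes the proof of \eqref{eq:conc}.

By \eqref{eq:der}, \eqref{eq:conc} and the Cauchy--Schwarz inequality, $(\log\rho)'\sim-\chi$ and $(\log\ell)'=o(\chi)$. Hence also $(\log\nu)'\sim-\chi$. Since $\Omega\to\infty$ and $\chi(x)\to\infty$, we have $\chi(x+y/\chi(x))/\chi(x)\to1$ locally uniformly in $y$. Therefore
\[
\frac{\rho(x+y/\chi(x))}{\rho(x)}\to e^{-y},\qquad\frac{\nu(x+y/\chi(x))}{\nu(x)}\to e^{-y},
\]
locally uniformly. As $\chi$ is increasing, the second ratio is eventually at most $e^{-y/2}$ for all $y\ge0$. Dominated convergence gives $j\sim N\nu(x)/\chi(x)$, that is, $\delta\chi(x)\to B$. This proves (a) and (c). Finally $\ell(x)\ge2\,\E_xh\sim2h_0$, and $h_0^2=\chi^2/(4\alpha+\chi^2)\ge c\,\alpha^{-2/3}$. Since $\alpha/N^3\to0$, \eqref{eq:small} follows.

\medskip
\emph{Proof of (b).} Taking a second difference in Theorem~\ref{thm:known}(c) gives
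\[
\log\frac{\rho(x)^2}{\rho(x+\delta)\rho(x-\delta)}=\delta^2-2\int_\R\log|1-y^{-2}|\ \delta\rho(x+\delta y)\,dy .
\]
The left side tends to zero by (a). By (a) and \eqref{eq:small}, $\delta\rho(x+\delta y)\to0$ uniformly on $|y|\le2$, so this range contributes $o(1)$, both here and to the integral in (b). For $|y|>2$ we have $-\log(1-y^{-2})\ge y^{-2}$. Hence
\[
\delta^2+2\int_{|y|>2}y^{-2}\,\delta\rho(x+\delta y)\,dy\to0,
\]
which proves (b). \qed

\end{document}
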